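# Counting the Dimensions Learnt by Contrastive Learning with Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The output dimension of the encoder is a basic design choice in contrastive learning (CL). We ask how many dimensions are used by the exact minimizer of Kernel Decoupled Uniformity, the loss of Dufumier et al. (2023) that injects prior knowledge through kernel ridge estimates of centroids. We study the expected mini-batch loss with unlimited output dimension, assuming that each view determines the prior of its image. For every batch size $n\ge4$, the minimizer is unique up to isometry, depends on the prior alone and has finite rank. Our main result gives matching upper and lower bounds on this rank. For a Matérn kernel of Sobolev order $s$ on a closed $p$-dimensional manifold, ridge parameter $\lambda\to0$ and $n\gtrsim\lambda^{-2}$, the rank is $\Theta(\lambda^{-p/(2s+p)})$. This is polynomially smaller than the effective dimension of the ridge estimator. Under the standard schedule $\lambda\asymp n^{-1/2}$, the rank is $o(n^{1/4})$ for every Matérn kernel, and $\Theta((\log n/\log\log n)^p)$ for the RBF kernel on a sphere.

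## 1. Introduction

Contrastive learning maps images to a sphere, keeping views of one image together and spreading different images apart (Wang & Isola, 2020). Spreading rewards dimension: with enough room, $n$ unrelated images are sent to a regular simplex, of rank $n-1$.

Dufumier et al. (2023) prove this for their Decoupled Uniformity loss, which repels the centroids of the views. They then add prior knowledge, such as attributes or the code of a generative model, by replacing the centroids with their kernel ridge regression on the prior. They analyze this estimator for a fixed encoder. The encoder that the modified loss selects is not identified.

The estimator changes the geometry of the problem. It shrinks features that vary quickly with the prior, so each new dimension has a price. This suggests a question: *if the encoder may use as many dimensions as it wants, how many does it use, and what do they encode?*

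A first guess is the number of kernel eigenvalues $\sigma_j$ above the ridge parameter $\lambda$, since the estimator preserves these directions. For Matérn kernels we show that this guess has the wrong exponent. The correct cutoff is $\sigma_j\approx j\lambda$. Our contributions are as follows:

1. When views determine the prior, we show that the optimal encoder is unique, has finite rank and is a function of the prior. This holds however narrow the kernel and however small $\lambda$.
2. We bound the loss of every encoder, from both sides, in terms of a ridge regression error and an inverse effective rank.
3. We determine the order of the exact rank for Matérn and RBF kernels. The result concerns the mini-batch loss itself and allows non-uniform prior densities.
4. We show that near-minimizers have effective rank of the same order.

## 2. Related Works

Guarantees for CL often rely on overlap between augmentations (HaoChen et al., 2021; Zhang et al., 2025). Without overlap, minimizers over an unrestricted class can be useless (Saunshi et al., 2022). Kernels on auxiliary information (Tsai et al., 2022; Dufumier et al., 2023) supply connections that augmentations lack. We describe the minimizer in this regime.

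Dimensional collapse has been studied through training dynamics (Jing et al., 2022) and through objectives with spectral solutions (Balestriero & LeCun, 2022). The closest model is that of Cabannes et al. (2023). They add an RKHS penalty to a spectral loss and obtain eigenfunctions of an explicit operator. Their features need not have unit norm at each input. Here that constraint introduces an unknown multiplier function, and there is no explicit operator to diagonalize.

Nguyen et al. (2026) use convexity in the Gram matrix to show, for positives drawn from $C$ classes, that the optimal Gram matrix is unique and that $C-1$ dimensions suffice. We use the same convexity. Torralba & Weiss (2026) describe optimal Fourier features for natural image statistics. We know of no earlier matching bounds on the rank selected by a contrastive loss with a kernel prior.

Several tools are borrowed. The multiplier is the usual certificate for semidefinite programs with diagonal constraints (Journée et al., 2010). The passage between sample similarities and feature covariance appears in Garrido et al. (2023). Our concentration argument follows the operator approach to ridge regression (Caponnetto & De Vito, 2007). We also use weights in the manner of Combes & Thomas (1973), and count dimensions through sums of squares as in Li (1980).

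## 3. The Optimum of Kernel Decoupled Uniformity

**Problem setup.** Each image $\bar x$ has a prior $z(\bar x)$ in a compact metric space $\mathcal Z$ with at least two points. The law $P$ of the prior has full support. The kernel $K$ on $\mathcal Z$ is continuous and positive semidefinite, with RKHS $\mathcal H$. We assume that $0<K(z,z)\le1$ and that $z\mapsto K(z,\cdot)$ is injective.

An encoder is a measurable map $f$ from views to the unit sphere of $\ell^2$. This includes every finite output dimension. A batch consists of $n$ independent images, with priors $z_i$ and $V\ge1$ independent views $x_i^{(v)}\sim\mathcal A(\cdot|\bar x_i)$ each. For $\lambda>0$, set
$$F_i=\frac1V\sum_v f(x_i^{(v)}),\qquad \alpha=(K_n+n\lambda I)^{-1}K_n,\qquad \hat\mu_i=\sum_j\alpha_{ij}F_j,$$
where $K_n=(K(z_i,z_j))_{ij}$. For $t>0$, the expectation of the loss in Algorithm 1 of Dufumier et al. (2023) is
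$$\mathcal L(f)=\mathbb E\log\frac1{n(n-1)}\sum_{i\ne j}e^{-t|\hat\mu_i-\hat\mu_j|^2}.$$

**Definition 3.1** (Rank). Let $(F,z)=(F_1,z_1)$ and $\Sigma=\mathbb E\,FF^\top$. The *rank* of $f$ is the rank of $\Sigma$. Its *effective rank* is $\|\Sigma\|_{HS}^{-2}$.

### 3.1. The optimum keeps only the prior

**Assumption 1** (Views determine the prior). There is a measurable map $\tilde z$ such that $\tilde z(x)=z(\bar x)$ almost surely when $x\sim\mathcal A(\cdot|\bar x)$.

In graph terms, augmentations only join images with equal priors. This covers the absence of augmentation and, more generally, views that identify their image.

**Theorem 1** (Structure of the optimum). *Under Assumption 1, for all $n\ge4$ and $t,\lambda>0$, there are an integer $R$ and a map $m:\mathcal Z\to\mathbb S^{R-1}$ of rank $R$ such that the minimizers of $\mathcal L$ are exactly the encoders*
$$f(x)=O\,m(\tilde z(x))\quad\text{a.s.},$$
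*where $O:\mathbb R^R\to\ell^2$ is a linear isometry.* Proof in Appendix A.1.

**Intuition.** Two images with equal priors enter the loss only through the sum of their features. The loss is indifferent to their difference and benefits from a long sum, so they attract each other. The attraction persists between nearby priors, which forces finite rank.

### 3.2. The price of a dimension

Define the ridge regression error of the features by
$$\mathcal E(F)=\min_\psi\ \mathbb E|F-\psi(z)|^2+\lambda\|\psi\|_{\mathcal H}^2,$$
where the squared RKHS norm is summed over coordinates. Put
$$\mathcal S(f)=(1-\mathbb E|F|^2)+\mathcal E(F)+|\mathbb EF|^2+\|\Sigma\|_{HS}^2 .$$

**Theorem 2** (Two-sided bound). *There are $c,C>0$, depending only on $t$, such that for $n\ge4$, $n\lambda\ge1$ and every encoder,*
$$c\,\mathcal S(f)-C/n\ \le\ \mathcal L(f)+2t\ \le\ C\,\mathcal S(f)+C/n .$$
Assumption 1 is not needed. Proof in Appendix A.2.

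**Intuition.** An encoder spread over the first $j$ kernel eigenfunctions pays about $\lambda/\sigma_j$ in regression error and $1/j$ in the last term. These costs balance at $\sigma_j\approx j\lambda$.

### 3.3. A tight bound on the rank

**Assumption 2** (Regular prior). $\mathcal Z$ is a smooth, connected, closed Riemannian manifold of dimension $p$, and $P$ has a density $\rho$ with $0<\rho_-\le\rho\le\rho_+<\infty$. For a fixed $a>0$, one of the following holds.

- **(M)** $K$ is a Matérn kernel (Borovitskiy et al., 2020): a multiple of the integral kernel of $(a^2-\Delta)^{-s}$, with $s>p/2$. We set $r(\lambda)=\lambda^{-p/(2s+p)}$.
- **(G)** $\mathcal Z=\mathbb S^p$ and $K(z,z')=e^{-|z-z'|^2/2a^2}$. We set $r(\lambda)=\big(\log(1/\lambda)/\log\log(1/\lambda)\big)^p$.

**Theorem 3** (Rank of the optimum). *Suppose Assumptions 1 and 2 hold, and fix $t,c_0>0$. For all small enough $\lambda$ and all $n\ge c_0\lambda^{-2}$,*
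$$R\asymp r(\lambda)\qquad\text{and}\qquad\min_f\mathcal L(f)+2t\asymp\frac1{r(\lambda)} .$$
*The constants depend only on $\mathcal Z,K,\rho_\pm,t,c_0$.* Proof in Appendices A.3–A.6.

**Interpretation.** The upper bound is the main point. Theorem 2 limits the variance in additional directions, but allows any number of them. Theorem 3 says that beyond $O(r(\lambda))$ directions the variance is exactly zero.

In case (M), the proof compares any family of learnt features with a smoother family that restores the same squared norm at each point. Optimality then gives a Bernstein inequality on the learnt features, and this inequality bounds their number.

**Corollary 4** (Near-minimizers). *Under Assumption 2, fix $M,t,c_0>0$. For small $\lambda$ and $n\ge c_0\lambda^{-2}$, every encoder with $\mathcal L(f)+2t\le M/r(\lambda)$ has effective rank $\asymp r(\lambda)$ and satisfies $\mathbb E|F-\mathbb E[F|z]|^2=O(1/r(\lambda))$. The constants may also depend on $M$.* Proof in Appendix A.7.

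## 4. Consequences for the Standard Schedule

**Output dimension.** Dufumier et al. (2023) take $\lambda=0.01/\sqrt n$ and output dimension $d=n$. Theorem 3 covers this schedule. As $n$ grows, the optimum occupies a vanishing fraction of the available space.

| Kernel | Eigenvalues above $\lambda$ | Rank of the optimum |
|---|---|---|
| Matérn, order $s$ | $n^{p/(4s)}$ | $n^{p/(4s+2p)}$ |
| Matérn, $s=(p+1)/2$ (Laplace type) | $n^{p/(2p+2)}$ | $n^{p/(4p+2)}$ |
| RBF on $\mathbb S^p$ | $(\log n/\log\log n)^p$ | $(\log n/\log\log n)^p$ |

*Table 1. Orders of growth for $\lambda\asymp n^{-1/2}$.*

**Feature suppression.** By Theorem 1, the optimum discards everything the prior does not record, whether noise or signal. No classifier built on it can beat the Bayes classifier of the prior. Under Assumption 1, any gain beyond that must come from outside this optimization problem, for instance from the architecture or from probing before the projection head.

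**Linear evaluation.** In case (M), the span of the first $R+2$ Laplace eigenfunctions contains a target of unit RKHS norm that is orthogonal in $L^2(P)$ to the constants and to all learnt features. By Weyl's law, every affine probe has squared error $\gtrsim R^{-2s/p}\asymp\lambda\,r(\lambda)$ on it. Population ridge regression on the prior, with the same $\lambda$, has squared error at most $\lambda$.

## 5. Conclusion

When views determine the prior, Kernel Decoupled Uniformity selects one finite-dimensional function of that prior. For the kernels studied here, its dimension is given by the balance $\sigma_j\approx j\lambda$. The rank law is asymptotic at fixed $p$, so it does not predict numerical ranks for high-dimensional priors at small batch sizes. Its leading constant remains open, as do domains with boundary and views that leave the prior uncertain.

## References

- Bahouri, Chemin, Danchin (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.
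- Balestriero, LeCun (2022). Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. NeurIPS.
- Borovitskiy, Terenin, Mostowsky, Deisenroth (2020). Matérn Gaussian processes on Riemannian manifolds. NeurIPS.
- Cabannes, Kiani, Balestriero, LeCun, Bietti (2023). The SSL interplay: augmentations, inductive bias, and generalization. ICML.
- Caponnetto, De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*
- Combes, Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*
- Coulhon, Kerkyacharian, Petrushev (2012). Heat kernel generated frames in the setting of Dirichlet spaces. *J. Fourier Anal. Appl.*
- Dufumier, Barbano, Louiset, Duchesnay, Gori (2023). Integrating prior knowledge in contrastive learning with kernel. ICML; arXiv:2206.01646.
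- Garrido, Chen, Bardes, Najman, LeCun (2023). On the duality between contrastive and non-contrastive self-supervised learning. ICLR.
- HaoChen, Wei, Gaidon, Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS.
- Jing, Vincent, LeCun, Tian (2022). Understanding dimensional collapse in contrastive self-supervised learning. ICLR.
- Journée, Bach, Absil, Sepulchre (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*
- Li (1980). On the Sobolev constant and the $p$-spectrum of a compact Riemannian manifold. *Ann. Sci. ENS*.
- Minh, Niyogi, Yao (2006). Mercer's theorem, feature maps, and smoothing. COLT.
- Minsker (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*
- Nguyen, Aeron, Brown, Ishwar (2026). Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291.
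- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Saunshi et al. (2022). Understanding contrastive learning requires incorporating inductive biases. ICML.
- Torralba, Weiss (2026). A theory of contrastive learning with natural images. arXiv:2607.07470.
- Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Tsai et al. (2022). Conditional contrastive learning with kernel. ICLR.
- Wang, Isola (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML.
- Zhang, Wang, Wang (2025). An augmentation overlap theory of contrastive learning. *JMLR*.

## A. Proofs

Integrals and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $P$ or $P\otimes P$. Operators act coordinatewise on vector-valued functions, and quadratic forms are summed over coordinates. Pointwise norms $|\cdot|$ are Euclidean. We identify a symmetric kernel with its operator and its bilinear form, and write $B(\phi)=B(\phi,\phi)$.

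### A.1. Structure of the optimum

**A convex relaxation.** Given the priors, the batch loss is a function of $\Gamma=(F_i\cdot F_j)_{ij}$:
$$\ell(\Gamma)=\log\frac1{n(n-1)}\sum_{i\ne j}\exp\big(-t(e_i-e_j)^\top\alpha\Gamma\alpha(e_i-e_j)\big).$$
It is convex, and nonincreasing in the semidefinite order. For $m:\mathcal Z\to\ell^2$ with $|m|\le1$, let $\Gamma_m$ have off-diagonal entries $m(z_i)\cdot m(z_j)$ and diagonal entries $1$. Put $\Phi(m)=\mathbb E\ell(\Gamma_m)$. Jensen's inequality, conditionally on the priors, gives
$$\mathcal L(f)\ge\Phi(m_f),\qquad m_f(z)=\mathbb E[f(x)\mid z(\bar x)=z].\tag{1}$$

The kernels $m(z)\cdot m(z')$ with $|m|\le1$ form a bounded convex subset of $L^2(P\otimes P)$. This set is closed. Indeed, a limit $G$ is a positive operator with $\operatorname{tr}(1_SG1_S)\le P(S)$ for every Borel set $S$, by lower semicontinuity of the trace. Its spectral decomposition therefore provides a map with $|m|\le1$. Since $\Phi$ is convex and continuous in the kernel, it attains its minimum. Let $m$ be any minimizer.

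**Optimality conditions.** Let $\hat w_{ij}$ be the exponentials in $\ell(\Gamma_m)$, normalized to sum to $1$. Define
$$\hat L(y,y')=\tfrac12\sum_{i\ne j}\hat w_{ij}(y_i-y_j)(y_i'-y_j'),$$
$$A(z,z')=n^2\,\mathbb E[\hat L(\alpha e_1,\alpha e_2)\mid z_1=z,\ z_2=z'].$$
The kernel $A$ is bounded and symmetric. The gradient of $\Phi$ with respect to the Gram kernel is $-2t\frac{n-1}nA$. Hence $m$ maximizes $A(m')$ over $|m'|\le1$.

Put $\Lambda=|Am|$. Varying $m$ along segments gives $m\cdot Am=\Lambda$ a.e. For a bounded function $\phi$, differentiate also along $(\sqrt{1-\eta\phi^2}\,m,\sqrt\eta\,\phi)$ at $\eta=0^+$. We obtain
$$Am=\Lambda m,\qquad |m|=1\ \text{ where }\Lambda>0,\qquad A(\phi)\le\int\Lambda|\phi|^2 .\tag{2}$$

**Batches with two priors.** Take $n_1$ copies of $z$ and $n_2=n-n_1$ copies of $y\neq z$. If $i$ indexes a copy of $z$, then $\alpha e_i$ is constant on each group. If its two values agree, the equation $(K_n+n\lambda I)\alpha e_i=K_ne_i$ gives
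$$n_2(K_{zz}K_{yy}-K_{zy}^2)+n\lambda(K_{zz}-K_{zy})=0.\tag{3}$$
Both brackets vanish only if $K_{zz}=K_{zy}=K_{yy}$, which injectivity excludes. So (3) holds for at most one value of $n_2$.

**Positivity near the diagonal.** We have $e^{-2tn}/n^2\le\hat w_{ij}\le1$. By polarization, with constants depending on $n$ and $t$,
$$\hat L(\alpha e_1,\alpha e_2)\ge c\,\operatorname{dist}\big(\alpha(e_1+e_2),\mathbb R\mathbf 1\big)^2-C|\alpha(e_1-e_2)|^2 .$$
The conditional expectation of the right side is continuous in $(z_1,z_2)$. When $z_1=z_2$, we have $\alpha e_1=\alpha e_2$. By (3), this vector is nonconstant for some batch with $n_2\in\{1,2\}$, hence on a set of positive probability.

By compactness, $\mathcal Z$ has a finite partition into sets $S$ with $A\ge c>0$ on $S\times S$. For $\phi=1_S/(\Lambda+\eta)$, (2) gives $c(\int\phi)^2\le\int\phi$. Letting $\eta\downarrow0$ shows that $1/\Lambda$ is integrable.

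Thus $|m|=1$ a.e., and $\Lambda^{-1/2}A\Lambda^{-1/2}$ is Hilbert–Schmidt. Its eigenspace for the eigenvalue $1$ is finite-dimensional and contains every function $\sqrt\Lambda\,(v\cdot m)$. So $m$ has finite rank.

**Uniqueness.** Let $m,m'$ minimize $\Phi$. Equality in the convexity of log-sum-exp shows that, almost surely,
$$|\hat\mu_i-\hat\mu_j|^2-|\hat\mu_i'-\hat\mu_j'|^2$$
does not depend on the pair $i\ne j$. This is a closed condition. It therefore holds for every $n$-tuple from the support of the law of $(z,m(z),m'(z))$.

Take a tuple made of two support points with priors $z\ne y$. One point is repeated, so the common difference is zero. The two centroids differ by $c_1m(z)+c_2m(y)$, with coefficients independent of $m$. By (3) and its analogue for $y$, one of the $n-1\ge3$ choices of $n_2$ gives $c_1c_2\ne0$. Hence $m(z)\cdot m(y)=m'(z)\cdot m'(y)$. When $z=y$, both sides are $1$. The Gram kernels agree a.e., so $m'$ is an isometric image of $m$.

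Finally, $\mathcal L(m\circ\tilde z)=\Phi(m)$. By (1), this encoder is optimal, and $m_f$ minimizes $\Phi$ for every optimal $f$. Then $|m_f|=1$. A random unit vector whose conditional mean has norm one equals that mean. This proves Theorem 1. ∎

### A.2. The two-sided bound

Write $\|y\|_n^2=\frac1n\sum|y_i|^2$. A bar denotes an average over indices or over pairs $i\ne j$. Set
$$\hat{\mathcal E}=\langle F,(I-\alpha)F\rangle_n=\min_\psi\|F-\psi\|_n^2+\lambda\|\psi\|_{\mathcal H}^2,\qquad \zeta=1-\|\hat\mu\|_n^2+|\overline{\hat\mu}|^2\in[0,1].$$
Since $0\preceq\alpha\preceq I$,
$$\|F-\hat\mu\|_n^2\le\hat{\mathcal E}\le\|F\|_n^2-\|\hat\mu\|_n^2\le2\hat{\mathcal E}.$$
Consequently $\zeta\asymp(1-\|F\|_n^2)+\hat{\mathcal E}+|\bar F|^2$.

Let $d_{ij}=|\hat\mu_i-\hat\mu_j|$, so that $\overline{d^2}=\frac{2n}{n-1}(1-\zeta)$. The function $H(d)=e^{-t(d^2-2)}-1+t(d^2-2)$ is comparable to $(d-\sqrt2)^2$ on $[0,\infty)$. We have exactly
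$$e^{\ell+2t}=1+X-\frac{2t(1-\zeta)}{n-1},\qquad X=2t\zeta+\overline{H(d)} .$$
The mean square of $d_{ij}-|F_i-F_j|$ is $O(\zeta)$. So is that of
$$|F_i-F_j|^2-2+2F_i\cdot F_j=|F_i|^2+|F_j|^2-2.$$
It follows that $X\asymp\zeta+\overline{(F_i\cdot F_j)^2}$. In particular $X$ is bounded. Also $\ell\ge-3t$ by Jensen's inequality. Together these give $cX-C/n\le\ell+2t\le X$.

Now $\mathbb E(F_1\cdot F_2)^2=\|\Sigma\|_{HS}^2$, $\mathbb E|\bar F|^2=|\mathbb EF|^2+O(1/n)$ and $\mathbb E\hat{\mathcal E}\le\mathcal E(F)$. It remains to reverse the last inequality.

Let $\psi'$ minimize the empirical ridge objective with its first summand deleted. Then $\lambda\|\psi'\|_{\mathcal H}^2\le\hat{\mathcal E}$, and the leave-one-out identity reads
$$F_1-\hat\mu_1=(1-\alpha_{11})(F_1-\psi'(z_1)).$$
Concavity of $x/(x+n\lambda)$ gives $\alpha_{11}\le1/(1+n\lambda)\le1/2$. As $\psi'$ is independent of $(F_1,z_1)$, we obtain $\mathcal E(F)\le5\,\mathbb E\hat{\mathcal E}$. This proves Theorem 2. ∎

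### A.3. Kernel estimates and the lower bound on the rank

From now on, $\lambda$ is small and constants are as in Theorem 3.

**Spectral facts.** Let $-\Delta h_j=\omega_j^2h_j$, with $(h_j)$ orthonormal for the volume measure. In both cases $K=\sum\sigma_jh_j\otimes h_j$ with all $\sigma_j>0$. In case (M), $\mathcal H=H^s$ with equivalent norm. In case (G), the eigenvalue in degree $k$ is $e^{-k\log k+O(k)}$ (Minh et al., 2006).

We use the following localization estimate (Coulhon et al., 2012, Section 3). For every $b$, there are $k,C$ such that, for all $Q\ge1$ and all smooth even $\varphi$ supported in $[-2,2]$,
$$|\varphi(\sqrt{-\Delta}/Q)(z,z')|\le C\|\varphi\|_{C^k}\,Q^p\,(1+Q\operatorname{dist}(z,z'))^{-b}.\tag{4}$$
In particular $\sum_{\omega_j\le Q}h_j(z)^2\le CQ^p$, and there are at most $CQ^p$ such indices.

Set $q=\lambda^{-1/(2s+p)}$ in case (M), and $q=\frac12\log(1/\lambda)/\log\log(1/\lambda)$ in case (G). Put $\delta=q^{-p}\asymp1/r(\lambda)$. Summing over dyadic ranges gives
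$$\text{(M)}\quad\sum_{\omega_j>q}\sigma_jh_j(z)^2\le Cq^{p-2s},\qquad\text{(G)}\quad\sum_{\omega_j>6q}\sigma_jh_j(z)^2\le\lambda^2.\tag{5}$$

**The population smoother.** Equip $\mathcal H$ with the norm $\|\psi\|_\lambda^2=\|\psi\|_2^2+\lambda\|\psi\|_{\mathcal H}^2$, and let $T_z$ be its reproducing kernel. The ridge fit of $\phi$ is $T\phi=\int\phi(z)T_z\,dP(z)$. On $L^2(P)$, $T$ is injective and $0\preceq T\preceq I$. Spectral calculus gives
$$\langle\phi,T\phi\rangle=\|T\phi\|_\lambda^2,\qquad \|\phi-T\phi\|_2^2\le\langle\phi,\phi-T\phi\rangle=\mathcal E(\phi).$$
For $\phi\in\mathcal H$, both $\mathcal E(\phi)$ and $\|\phi-T\phi\|_\lambda^2$ are at most $\lambda\|\phi\|_{\mathcal H}^2$. Moreover,
$$\|T_z\|_\lambda^2\le\sum_j\frac{h_j(z)^2}{\rho_-+\lambda/\sigma_j}\le N,$$
where $N=C\lambda^{-p/2s}$ in case (M) and $N=Cq^p$ in case (G). Thus $\|\psi\|_\infty\le\sqrt N\|\psi\|_\lambda$.

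Put $\epsilon=\sqrt{N\log n/n}$. Uniformly in $n\ge c_0\lambda^{-2}$,
$$\epsilon=o(\delta),\qquad\sqrt N\,\epsilon\to0,\qquad\sqrt N\,\delta\to0.\tag{6}$$
In case (M), write $\gamma=p/2s<1$. Then (6) follows from $N\asymp\lambda^{-\gamma}$, $\delta=\lambda^{\gamma/(1+\gamma)}$ and $\epsilon\lesssim\lambda^{1-\gamma/2}\sqrt{\log(1/\lambda)}$. Case (G) is immediate.

**A reference encoder.** There is a map $f_0$ on $\mathcal Z$, with $O(1/\delta)$ coordinates, such that for every unit vector $v$,
$$|f_0|=1,\qquad\|v\cdot f_0\|_2^2\le C\delta,\qquad\lambda\|v\cdot f_0\|_{\mathcal H}^2\le C\delta^2.\tag{7}$$
In case (M), take as coordinates smooth bumps whose squares sum to one. Choose them supported in balls of radius $O(1/q)$, with bounded overlap and $k$-th derivatives $O(q^k)$. Then $\|v\cdot f_0\|_{H^k}^2\le C_kq^{2k}\delta$ for integers $k$. Interpolation and $\lambda q^{2s}=\delta$ give (7).

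In case (G), take the spherical harmonics of degree at most $q$, normalized by the addition formula. Their eigenvalues are at least $\lambda^{2/3}$, which gives (7).

By (7), $\mathcal S(f_0\circ\tilde z)\le C\delta$. Applying Theorem 2 to this encoder and to the optimum $m$ yields
$$\min\mathcal L+2t\le C\delta,\qquad \mathcal E(m)+|\mathbb Em|^2+\|\Sigma\|_{HS}^2\le C\delta.\tag{8}$$
Since $\operatorname{tr}\Sigma=1$, we obtain **$R\ge c/\delta$**.

**Lemma 5** (Bounded centroids). *The function $\mu=Tm$ satisfies $\|\mu\|_\infty\le C$.*

*Proof.* **Case (G).** Let $U=\varphi(\sqrt{-\Delta}/6q)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[-1,1]$. By (4), the rows of its kernel have $L^1$ norm $O(1)$ and $L^2$ norm $O(\delta^{-1/2})$. Write
$$\mu=Um+U(\mu-m)+(I-U)\mu.$$
The first two terms are bounded, by $|m|=1$ and (8). By (5), the last is at most $\lambda\|\mu\|_{\mathcal H}\le\sqrt\lambda$.

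**Case (M).** It suffices to show $\|T_z\|_1\le C$. Let $Q=\lambda^{-1/2s}$. On $L^2(\mathrm{vol})$, let $U$ have eigenvalues $(\rho_++\lambda/\sigma_j)^{-1}$. Subtract $\rho_+^{-1}\varphi(\cdot/Q)$ from its symbol and decompose the rest dyadically. After rescaling, the piece at frequency $2^j$ has $C^k$ norm $O(\min(2^j/Q,Q/2^j)^{2s})$. Summing (4), and using $2s>p$, gives
$$|U(y,y')|\le CQ^p(1+Q\operatorname{dist}(y,y'))^{-p-2s}.$$
The reproducing property gives $T_z=U(\cdot,z)+U((\rho_+-\rho)T_z)$.

Let $\beta(y)=(1+\eta Q\operatorname{dist}(y,z))^s$. Then
$$|\beta(y)/\beta(y')-1|\le(1+\eta Q\operatorname{dist}(y,y'))^s-1.$$
By Schur's test, $\|\beta U\beta^{-1}-U\|\to0$ as $\eta\to0$, uniformly in $z$ and $Q$. Since $\|U\|\le1/\rho_+$, a fixed small $\eta$ makes $\beta U\beta^{-1}(\rho_+-\rho)$ a uniform strict contraction. Hence $\|\beta T_z\|_2\le C\|\beta U(\cdot,z)\|_2\le CQ^{p/2}$. As $\|1/\beta\|_2\le CQ^{-p/2}$, Cauchy–Schwarz concludes. ∎

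### A.4. From batches to the population

Define
$$k(z,z')=e^{-t|\mu(z)-\mu(z')|^2},\qquad J=\iint k,\qquad W=k/J,\qquad D=W1,\qquad L=D-W.$$
Both $W$ and $L$ are positive semidefinite, and $\int D=1$. Lemma 5 bounds $J$ and $D$ above and below by positive constants. With $u=m-\mu$,
$$|k(z,z')-e^{-2t}|\le C\big(|m(z)\cdot m(z')|+|u(z)|+|u(z')|\big).$$
Therefore (8) gives
$$\iint(W-1)^2+\int(D-1)^2\le C\delta.\tag{9}$$

Let $A_\infty=TLT$. The next comparison uses an $L^1$ norm on a set $S$, which will be the set where $\Lambda$ is small.

**Lemma 6** (Batch error). *For every Borel set $S$ and every bounded vector-valued $\phi$,*
$$|A(\phi)-A_\infty(\phi)|\le C\epsilon\big(N\|\phi1_S\|_1^2+\|\phi1_{S^c}\|_2^2\big).$$

*Proof.* We use two Bernstein inequalities for i.i.d. variables with $\|X_i\|\le b$. For $x\ge1$, both state that
$$\|\bar X-\mathbb EX\|\le C\big(\sqrt{vx/n}+bx/n\big).$$

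- For Hilbert-valued variables with $\mathbb E\|X\|^2\le v$, this fails with probability at most $2e^{-x}$ (Pinelis, 1994).
- For self-adjoint Hilbert–Schmidt operators with $\mathbb EX^2\preceq\mathsf V$ and $v=\|\mathsf V\|$, in operator norm, it fails with probability at most $C(\operatorname{tr}\mathsf V/v)e^{-x}$ (Minsker, 2017; Tropp, 2015, Chapter 7).

Work in $(\mathcal H,\|\cdot\|_\lambda)$ and set $Y=\frac1n\sum T_{z_i}\otimes T_{z_i}-\mathbb E\,T_z\otimes T_z$. Then
$$\langle\psi,(I+Y)\psi\rangle_\lambda=\|\psi\|_n^2+\lambda\|\psi\|_{\mathcal H}^2.$$
So $n\alpha e_j$ lists the batch values of $(I+Y)^{-1}T_{z_j}$. Define $\hat B(\xi,\xi')=\hat L((I+Y)^{-1}\xi,(I+Y)^{-1}\xi')$, so that
$$A(z_1,z_2)=\mathbb E[\hat B(T_{z_1},T_{z_2})\mid z_1,z_2].$$
Since $\ell\ge-3t$, we have $\hat L(\psi)\le C\|\psi\|_n^2$. Hence $\|\hat B\|\le C/\lambda$ for every batch.

**Claim.** Conditionally on any $z_1,z_2$, we have $\|\hat B-L\|\le C\epsilon$, as forms on $(\mathcal H,\|\cdot\|_\lambda)$, with probability at least $1-n^{-2}$.

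Write $k(z,z')=\langle k_z,k_{z'}\rangle$ with unit vectors $k_z$. Taking $x=C\log n$, the batch averages of
$$T_z\otimes T_z,\qquad D(z)\,T_z\otimes T_z,\qquad k_z,\qquad k_z\otimes T_z,\qquad u(z)\otimes T_z$$
are within $C\epsilon$ of their means. For the first two, use the operator inequality with $\mathsf V=CN\,\mathbb E\,T_z\otimes T_z$. This expectation has norm in $[\frac12,1]$ and trace at most $N$. The other three variables are bounded by $C\sqrt N$. Fixing $z_1,z_2$ changes each average by $O(N/n)$.

Let $\nu$ be the deviation of the last average. The normal equations give $\hat\mu-\mu=(I+Y)^{-1}\nu$. This differs from $\nu$ by at most $C\sqrt N\epsilon^2\le C\epsilon$ in sup norm. Given $z_i$, the value $\nu(z_i)$ is, up to $O(N/n)$, a centered average of the independent vectors $u(z_j)T_{z_i}(z_j)$. These have norm and second moment at most $CN$. A union bound gives $\max_i|\hat\mu_i-\mu(z_i)|\le C\epsilon$.

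The unnormalized batch weights are thus $k(z_i,z_j)+O(\epsilon)$, and their average is $J+O(\epsilon)$. With $\psi_i=\psi(z_i)$,
$$\frac1{2n^2}\sum_{i,j}k(z_i,z_j)(\psi_i-\psi_j)^2=\frac1n\sum_i\psi_i^2\Big\langle k_{z_i},\frac1n\sum_jk_{z_j}\Big\rangle-\Big\|\frac1n\sum_i\psi_ik_{z_i}\Big\|^2 .$$
By the first four averages, this equals $JL(\psi)+O(\epsilon\|\psi\|_\lambda^2)$. Since $\|Y\|\le C\epsilon$, the claim follows.

Now let $\phi$ be scalar. Let $\xi,\xi'$ be the averages of $\phi(z_i)T_{z_i}$ over two disjoint halves of the batch. Exchangeability and independence give
$$A(\phi)-A_\infty(\phi)=\mathbb E(\hat B-L)(\xi,\xi').$$
The triangle inequality on $S$ and a second moment bound on $S^c$ give
$$\mathbb E\|\xi\|_\lambda\le\sqrt N\|\phi1_S\|_1+(1+3N/n)^{1/2}\|\phi1_{S^c}\|_2 ,$$
and likewise for $\xi'$. The event $\|\hat B-L\|\le C\epsilon$ contributes at most $C\epsilon\,\mathbb E\|\xi\|_\lambda\,\mathbb E\|\xi'\|_\lambda$. By the claim, its complement contributes at most $C\lambda^{-1}Nn^{-2}\|\phi\|_1^2\le C\epsilon\|\phi\|_1^2$. For vector-valued $\phi$, sum over coordinates and use Minkowski's inequality. ∎

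### A.5. Control of the multiplier

We first record a consequence of (7) and (9). If $\theta$ is a bounded scalar function and $g$ is either $\theta f_0$ or $T(\theta f_0)$, then
$$W(g)\le C\delta\|\theta\|_\infty^2.\tag{10}$$
Indeed, the Gram kernel of $g$ has operator norm at most $C\delta\|\theta\|_\infty^2$ and trace at most $\|\theta\|_\infty^2$. Its Hilbert–Schmidt norm is therefore at most $C\sqrt\delta\|\theta\|_\infty^2$. Now pair it with the two kernels $1$ and $W-1$.

**Lemma 7** (Multiplier bounds). *There are functions $0<\Lambda_-\le\Lambda_+$ such that*
$$\int\Lambda_+\le1+C\delta,\qquad\int(\Lambda_+-\Lambda_-)+\int\frac{(1-\Lambda_-)^2}{\Lambda_-}\le C\delta .$$
*Moreover, $A_\infty(\phi)\le\int\Lambda_+|\phi|^2$ for all bounded $\phi$, and $A_\infty(\phi)\ge\int\Lambda_-|\phi|^2$ whenever the coordinates of $\phi$ lie in $E=\{v\cdot m:v\in\mathbb R^R\}$.*

*Proof.* **Average bounds.** Lemma 6 with $S=\emptyset$ gives $\|A-A_\infty\|\le C\epsilon$. By (2), (8), (9) and Lemma 5,
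$$\|\Lambda-1\|_2=\|Am-m\|_2\le C\epsilon+\|(D-1)\mu\|_2+\|W\mu\|_2+\|T^2m-m\|_2\le C\sqrt\delta,$$
$$\int\Lambda=A(m)\le C\epsilon+\|\mu\|_2^2+\int(D-1)(|\mu|^2-1)\le1+C\delta .$$
In particular, $S=\{\Lambda<1/2\}$ has $P(S)\le C\delta$.

**A test function.** Let $g=f_0/D$ and $\chi=TLg=Tf_0-TWg$. By (9), (10) and Cauchy–Schwarz for $W$,
$$L(g)\le\int\frac1D=1+\int\frac{(D-1)^2}D\le1+C\delta,$$
$$\int|\chi|\ge\langle\chi,f_0\rangle=1-\mathcal E(f_0)-W(g,Tf_0)\ge1-C\delta.$$
Applying (7) in each direction $v$ gives $\|Tf_0-f_0\|_\infty\le C\sqrt N\delta$. Also,
$$|TWg(z)|\le C\sqrt\delta\,\|WT_z\|_2\le C\sqrt\delta\,\big(|T1(z)|+\sqrt{N\delta}\big),$$
and $|T1(z)|\le1+\sqrt{N\lambda}\,\|1\|_{\mathcal H}\le C$. By (6), $\frac34\le|\chi|\le\frac54$ everywhere.

**The set where $\Lambda$ is small.** For $0<\tau\le\frac12$, put
$$\Lambda_\tau=\max(\Lambda,\tau),\qquad x(\tau)=\int_S\frac1{\Lambda_\tau},\qquad\phi=\frac\chi{\Lambda_\tau}.$$
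Since $L\succeq0$, we have $A_\infty(\phi)\ge2\langle\phi,\chi\rangle-L(g)$. By (2), $A(\phi)\le\langle\phi,\chi\rangle$. Lemma 6 then gives
$$\int\frac{|\chi|^2}{\Lambda_\tau}\le1+C\delta+C\epsilon Nx(\tau)^2.$$
Also $\int\Lambda_\tau\le\int\Lambda+P(S)\le1+C\delta$. Expanding the square below, we obtain
$$x(\tau)\le16\int\frac{(|\chi|-\Lambda_\tau)^2}{\Lambda_\tau}\le C_1\delta+C_1\epsilon Nx(\tau)^2 .$$
Enlarge $C_1$ so that $x(\frac12)=2P(S)\le C_1\delta$. By (6), $\epsilon N\delta\to0$, so the inequality excludes the value $x(\tau)=2C_1\delta$. By continuity, $x(\tau)<2C_1\delta$ for all $\tau$. Hence $\int_S1/\Lambda\le C\delta$.

**Conclusion.** For every bounded $\phi$, Cauchy–Schwarz now gives $\|\phi1_S\|_1^2\le C\delta\int_S\Lambda|\phi|^2$. By Lemma 6 and (6),
$$|A(\phi)-A_\infty(\phi)|\le\int\vartheta\Lambda|\phi|^2,\qquad\vartheta=\tfrac121_S+\delta1_{S^c}.$$
Take $\Lambda_\pm=(1\pm\vartheta)\Lambda$. The form inequalities follow from (2). The integral bounds follow from the average bounds and from $\int_S1/\Lambda\le C\delta$. ∎

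### A.6. The upper bound on the rank

Let $\phi$ have any finite number of coordinates, all in $E$, and let $\psi=T\phi$. Lemma 7 and $W\succeq0$ give $\int\Lambda_-|\phi|^2\le\int D|\psi|^2$. Therefore
$$2\|\psi\|_\lambda^2=2\langle\phi,\psi\rangle\le\int\Lambda_-|\phi|^2+\int\frac{|\psi|^2}{\Lambda_-}\le\int\Big(D+\frac1{\Lambda_-}\Big)|\psi|^2 .$$
We have the identity
$$D-2+\frac1{\Lambda_-}=(D-\Lambda_+)+(\Lambda_+-\Lambda_-)+\frac{(1-\Lambda_-)^2}{\Lambda_-}.$$
With Lemma 7, it yields
$$2\lambda\|\psi\|_{\mathcal H}^2\le\int(D-\Lambda_+)|\psi|^2+C\delta\|\psi\|_\infty^2.\tag{11}$$

**Case (G).** By (11), $\lambda\|\psi\|_{\mathcal H}^2\le C\|\psi\|_\infty^2$. If $\psi\in TE$ has no component with $\omega_j\le6q$, then (5) gives $\|\psi\|_\infty^2\le\lambda^2\|\psi\|_{\mathcal H}^2$. So $\psi=0$. Hence $R=\dim TE\le Cq^p$.

**Case (M).** We prove the Bernstein inequality
$$\lambda\|\psi\|_{\mathcal H}^2\le C\delta\,\|\psi\|_\infty^2,\tag{12}$$
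with $C$ independent of the number of coordinates.

We use the standard product estimate (Bahouri et al., 2011, Chapter 2), transferred to $\mathcal Z$ by charts:
$$\|gg'\|_{H^s}\le C\big(\|g\|_\infty\|g'\|_{H^s}+\|g\|_{H^s}\|g'\|_\infty\big).\tag{13}$$
Its constant is dimension-free for any bilinear product of Euclidean vectors with $|gg'|\le|g||g'|$. Indeed, in the Littlewood–Paley identity
$$gg'=\sum_j(\Delta_jg\,S_jg'+S_{j-1}g\,\Delta_jg'),$$
the $j$-th term has frequencies $O(2^j)$, and the bound on its $L^2$ norm uses only that pointwise inequality.

Assume $\psi\ne0$. For a large constant $\kappa$, set
$$B=\kappa\|\psi\|_\infty^2,\qquad\theta=\sqrt{B+|\psi|^2},\qquad g=\theta f_0.$$
The function $y=|\psi|^2/B$ satisfies $\|y\|_\infty\le1/\kappa$. By (13),
$$\|y\|_{H^s}\le C\|\psi\|_\infty\|\psi\|_{H^s}/B,\qquad\|y^j\|_{H^s}\le(C/\kappa)^{j-1}\|y\|_{H^s}.$$
The power series of $\sqrt{1+y}$ gives $\|\theta\|_{H^s}\le C\sqrt B+C\kappa^{-1/2}\|\psi\|_{H^s}$. Applying (13) again, with $\lambda\|f_0\|_{\mathcal H}^2\le C\delta$,
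$$\mathcal E(g)\le\lambda\|g\|_{\mathcal H}^2\le\frac C\kappa\lambda\|\psi\|_{\mathcal H}^2+C\delta B,\tag{14}$$
where $C$ does not depend on $\kappa$.

Now test Lemma 7 on $g$. Use $|Tg|^2\ge\theta^2-2g\cdot(g-Tg)$, then (9) and (10):
$$\begin{aligned}\int\Lambda_+\theta^2&\ge\int D|Tg|^2-W(Tg)\\&\ge\int D\theta^2-2\mathcal E(g)-2\int(D-1)\,g\cdot(g-Tg)-C\delta B\\&\ge\int D\theta^2-3\mathcal E(g)-C\delta B.\end{aligned}$$
Since $\theta^2=B+|\psi|^2$ and $\int(\Lambda_+-D)\le C\delta$,
$$\int(D-\Lambda_+)|\psi|^2\le3\mathcal E(g)+C\delta B.$$
Insert this and (14) into (11), and fix $\kappa$ large enough to absorb the first term of (14). This proves (12).

Let $E'$ consist of the functions in $TE$ with no component at frequencies $\omega_j\le q$. Then $R\le\dim E'+Cq^p$. Apply (12) to a vector $\psi$ whose coordinates form an $\mathcal H$-orthonormal basis of $E'$. We have $\|\psi\|_{\mathcal H}^2=\dim E'$, while Bessel's inequality and (5) give $\|\psi\|_\infty^2\le Cq^{p-2s}$. Thus
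$$\dim E'\le C\,\delta\,q^{p-2s}/\lambda=Cq^p .$$

In both cases **$R\le C/\delta$**. Theorem 2 then gives $\min\mathcal L+2t\ge c/R-C/n\ge c'\delta$. Together with (8), this proves Theorem 3. ∎

### A.7. Near-minimizers

Here constants may depend on $M$. Theorem 2 gives $\mathcal S(f)\le C\delta$. So the effective rank is at least $c/\delta$, and
$$\mathbb E|F-\mathbb E[F|z]|^2\le\mathcal E(F)\le C\delta.$$

Let $\psi$ attain $\mathcal E(F)$, and let $\psi_0$ be its part with frequencies $\omega_j\le\kappa q$. Then
$$\|\psi-\psi_0\|_2^2\le C\,\frac\delta\lambda\,\max_{\omega_j>\kappa q}\sigma_j .$$
This is at most $C\kappa^{-2s}$ in case (M), and is $o(1)$ in case (G) when $\kappa\ge6$.

Fix $\kappa$ large. For small $\lambda$, we have $\mathbb E|F-\psi_0(z)|^2\le\frac14$ and $\mathbb E|F|^2\ge\frac34$. The values of $\psi_0$ lie in a subspace of dimension $O(q^p)$, on which $\Sigma$ therefore has trace at least $\frac12$. Cauchy–Schwarz gives $\|\Sigma\|_{HS}^2\ge c\delta$, which proves Corollary 4. ∎
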